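# Computing spectral densities of ergodic Jacobi operators: convergence rates from the Lyapunov exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** The rational kernels of Colbrook, Horning, and Townsend approximate a spectral density to high order on intervals where it is smooth. A Cantor spectrum contains no such interval. We show that, for bounded ergodic Jacobi operators with off-diagonal entries bounded below, the order of vanishing of the Lyapunov exponent takes over the role of smoothness. At almost every zero of the Lyapunov exponent, the squared error on the half-line, averaged over the realization and the first row of the matrix, equals an explicit integral of that exponent. On the whole line we derive mean and almost sure error bounds, and the exact order of convergence for the density of states. The main tool is an isometry that extends the basic identities of Kotani theory from one energy to two. For Schrödinger operators with an analytic one-frequency potential and any irrational frequency, we deduce that an $m$th order kernel converges with order $m$ for almost every energy and phase and every finitely supported vector.

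## 1. Introduction

The spectral measure $\mu_f$ of a self-adjoint operator can be sampled by solving shifted linear equations. Colbrook, Horning, and Townsend [6] combine $m$ such solutions, at distance comparable to $\epsilon$ from the real axis, to evaluate $K_\epsilon*\mu_f$ for a rational kernel $K$ of order $m$. If $\mu_f$ has a $\mathcal C^m$ density on an interval around $x$, the error at $x$ is $\mathcal O(\epsilon^m\log(1/\epsilon))$ [6, Thm. 5.2].

They also point to aperiodic lattice operators with Cantor spectrum as an application, and there this theorem is silent. A continuous density that vanishes on a dense set of gaps is zero, so the hypothesis fails at every point of the support of $\mu_f$. Yet the spectrum may have positive measure and carry a density. This raises a question:

> *Do high-order kernels still converge to high order when the density is nowhere smooth on the spectrum, and what determines the order?*

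We answer it for ergodic Jacobi operators with bounded entries and off-diagonal entries bounded below. Let $\gamma$ be the Lyapunov exponent, whose zero set is an essential support of the absolutely continuous spectrum. At a zero $x$ of $\gamma$, put

$$
s(x)=\sup\Big\{\sigma\ge0:\ \int_{x-r}^{x+r}\gamma(t)\,dt=\mathcal O(r^{2+2\sigma})\ \text{ as } r\downarrow0\Big\}.\tag{1.1}
$$

The following statements hold at almost every zero $x$ of $\gamma$.

1. On the half-line, the squared error averaged over the realization and the first row is *equal* to an explicit integral of $\gamma$, for every $m$, every $\epsilon$, and every choice of poles. The root-mean-square error has order exactly $\min\{m,s(x)\}$ (Theorem 4.2).
2. On the whole line, the order is at least $\min\{m,s(x)\}$. This holds in the mean for a single site, and almost surely for all finitely supported vectors (Theorems 5.1 and 5.3).
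3. For the density of states, the order is exactly $\min\{m,2s(x)\}$ (Theorem 5.2).

For analytic one-frequency Schrödinger operators we prove that $s(x)=\infty$ at almost every zero of $\gamma$, whatever the irrational frequency. The kernels therefore keep their full order at almost every energy and phase (Theorem 6.1). In other almost periodic families, $s$ takes any prescribed positive value on a set of positive measure (Proposition 6.2). Throughout, the shifted equations are solved exactly, so we study only the smoothing error.

Section 2 fixes the setting and section 3 reviews earlier work. The isometry and the exact formula are in section 4, the whole line is treated in section 5, and section 6 contains the examples. We close with open questions in section 7. The longer proofs are in the appendices.

## 2. The spectral measures of an ergodic Jacobi operator

### 2.1. Operators and Weyl functions

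Let $T$ be an invertible ergodic transformation of a probability space $(\Omega,\mathbb P)$. Let $p,v:\Omega\to\mathbb R$ be bounded and measurable, with $\inf p>0$. Write $p_n=p(T^n\omega)$ and $v_n=v(T^n\omega)$, and define

$$
[\mathcal L_\omega\psi]_n=p_n\psi_{n+1}+v_n\psi_n+p_{n-1}\psi_{n-1},\qquad \psi\in\ell^2(\mathbb Z).
$$

We denote the spectral measure of a vector $f$ by $\mu_f$, suppressing $\omega$. The density of states is $\nu=\mathbb E\mu_{e_0}$. The facts below are standard [4, 8, 21].

The Lyapunov exponent is non-negative and satisfies the Thouless formula

$$
\gamma(z)=\int_{\mathbb R}\log|t-z|\,d\nu(t)-\mathbb E\log p_0 .
$$

Hence $\gamma$ is locally bounded and grows logarithmically. In the upper half-plane $\mathbb C_+$ it is the Poisson integral of its values on $\mathbb R$.

For $z\notin\mathbb R$, let $\psi^\pm$ solve $\mathcal L_\omega\psi=z\psi$, be square summable at $\pm\infty$, and have $\psi_0^\pm=1$. We join the two Weyl functions into one:

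$$
M(z,\omega)=-p_0\psi_1^\pm,\qquad \pm\operatorname{Im}z>0 .
$$

This function is holomorphic on $\mathbb C\setminus\mathbb R$ and maps *both* half-planes into $\mathbb C_+$. For fixed $z$, its values stay in a compact subset of $\mathbb C_+$. The difference equation gives

$$
M(z,\omega)+z=v_0-\frac{p_{-1}^2}{M(z,T^{-1}\omega)}.\tag{2.1}
$$

So $M+z\in\mathbb C_+$, and by convexity $M+\tau z\in\mathbb C_+$ for $0\le\tau\le1$. For $z\in\mathbb C_+$ and $n\le n'$, we also have

$$
\gamma(z)=\mathbb E\log\Big|\frac{p_0}{M(z)}\Big|,\qquad
\langle(\mathcal L_\omega-z)^{-1}e_n,e_{n'}\rangle=\frac{\psi^-_n\psi^+_{n'}}{\overline{M(\bar z)}-M(z)}.\tag{2.2}
$$

The numerator on the right is a polynomial in $z$, $M(z)$, and $\overline{M(\bar z)}$.

For the half-line problem, restrict $\mathcal L_\omega$ to the sites $n\ge0$. Then replace $v_0$ by $\beta\in\mathbb R$ and $p_0$ by $\lambda p_0$, where $\lambda\ge1$. The spectral measure $\mu^{\beta,\lambda}$ of $e_0$ for this operator satisfies

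$$
\int_{\mathbb R}\frac{d\mu^{\beta,\lambda}(t)}{t-z}=\frac1{\beta-z-\lambda^2M(z)},\qquad z\in\mathbb C_+.\tag{2.3}
$$

### 2.2. Rational kernels

Given distinct poles $a_1,\dots,a_m\in\mathbb C_+$, the kernel of [6, §5.1] is

$$
K(x)=\frac1{2\pi i}\sum_{j=1}^m\Big(\frac{\alpha_j}{x-a_j}-\frac{\bar\alpha_j}{x-\bar a_j}\Big),\qquad \sum_{j=1}^m\alpha_ja_j^k=\delta_{k0}\quad(0\le k<m).
$$

We set $K_\epsilon=\epsilon^{-1}K(\cdot/\epsilon)$, so that $|K_\epsilon(y)|\le C\epsilon^m|y|^{-m-1}$. Fix $x\in\mathbb R$, and put

$$
z_j=x-\epsilon\bar a_j\in\mathbb C_+,\qquad \mathcal I_\epsilon F=\sum_{j=1}^m\bar\alpha_jF(z_j).
$$

Then $\mathcal I_\epsilon F$ is the value at $x$ of the polynomial of degree less than $m$ that interpolates $F$ at the $z_j$. If $G(z)=\int(t-z)^{-1}d\mu(t)$, the computed value and its target are

$$
[K_\epsilon*\mu](x)=\tfrac1\pi\operatorname{Im}\mathcal I_\epsilon G,\qquad \rho(x)=\tfrac1\pi\operatorname{Im}G(x+i0).
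$$

The second quantity is the Radon–Nikodym derivative of $\mu$ almost everywhere. We write it as $\rho_f$, $\rho_\nu$, or $\rho^{\beta,\lambda}$, according to the measure. The interpolation error for $F(z)=(t-z)^{-1}$ is

$$
\frac1{t-x}-\sum_{j=1}^m\frac{\bar\alpha_j}{t-z_j}=E_\epsilon(t-x),\qquad E_\epsilon(y)=\frac1y\prod_{j=1}^m\frac{\epsilon\bar a_j}{y+\epsilon\bar a_j}.\tag{2.4}
$$

The *order* of a bounded error is the supremum of the $\sigma\in[0,m]$ for which it is $\mathcal O(\epsilon^\sigma)$ as $\epsilon\downarrow0$.

## 3. Earlier work

### 3.1. Smoothed spectral measures

Resolvent algorithms for general self-adjoint operators were developed in [5, 6], and extended to generalized eigenfunctions in [7]. Their pointwise rates assume regularity on an interval. Without that assumption, Lebesgue's differentiation theorem gives convergence almost everywhere but no rate. For periodic operators, see the comparison of smoothing methods in [16].

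### 3.2. Kotani theory

Kotani [13] showed that the two Weyl functions match at almost every zero of $\gamma$. The discrete versions are due to Simon [18] and Minami [17]; see also [9] and the survey [8]. The argument compares two identities,

$$
\mathbb E\log\Big(1+\frac{\operatorname{Im}z}{\operatorname{Im}M(z)}\Big)=2\gamma(z),\qquad
\mathbb E\operatorname{Im}\langle(\mathcal L_\omega-z)^{-1}e_0,e_0\rangle=\frac{\partial\gamma(z)}{\partial\operatorname{Im}z}.
$$

These are contained in the cases $z'=z$ and $z'=\bar z$ of Theorem 4.1, and our proof uses the same telescoping device. A kernel of order $m$ depends on cancellation between different energies, so it requires the general case, which we have not found in the literature.

Kotani also proved that $\mathbb E\rho_{e_0}=\rho_\nu$ almost everywhere on the zero set of $\gamma$ [14]. In the continuum, he used the decay of $\gamma$ at high energy to expand Weyl functions at infinity [15]. Our expansions are at finite energies inside the spectrum.

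### 3.3. Quasi-periodic operators

For Diophantine frequencies, Avila and Jitomirskaya [3] proved $1/2$-Hölder continuity of the distribution functions of spectral measures in the absolutely continuous regime. That is a statement uniform in the energy, whereas we seek arbitrarily high order at typical energies.

For Diophantine frequencies, the flatness of $\gamma$ in Theorem 6.1 is a routine consequence of reducibility [10]. For general frequencies, we start from the theorem of Avila, Fayad, and Krikorian [1]. We also borrow the idea, used in [1, 11], of iterating a cocycle until the base rotation is nearly the identity.

## 4. Resolvent correlations and the Lyapunov exponent

By (2.4), the error of the method is the response of the resolvent to a specific rational function. We now compute the mean square of that response.

### 4.1. An isometry

Let $\mathcal X=L^2(\Omega\times[0,1]\times\mathbb R,\ d\mathbb P\,d\tau\,du/2\pi)$, and define

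$$
\Psi(z)=\frac1{u-M(z,\omega)-\tau z}\in\mathcal X,\qquad z\in\mathbb C\setminus\mathbb R .
$$

We repeatedly use the residue calculation

$$
\int_{\mathbb R}\frac{du/2\pi}{(u-w)(u-\overline{w'})}=\frac i{w-\overline{w'}},\qquad w,w'\in\mathbb C_+.\tag{4.1}
$$

**Theorem 4.1.** *For all $z,z'\in\mathbb C\setminus\mathbb R$,*

$$
\langle\Psi(z),\Psi(z')\rangle_{\mathcal X}=\frac1\pi\int_{\mathbb R}\frac{\gamma(t)\,dt}{(t-z)(t-\overline{z'})}.\tag{4.2}
$$

*Consequently, there is a linear isometry $U:L^2(\gamma\,dt/\pi)\to\mathcal X$ that maps $(t-z)^{-1}$ to $\Psi(z)$.*

*Proof.* Put $\zeta=z-\overline{z'}$ and $\Delta(\omega)=M(z,\omega)-\overline{M(z',\omega)}$. The segment from $\Delta$ to $\Delta+\zeta$ lies in $\mathbb C_+$. Using principal logarithms, (4.1) gives

$$
\zeta\langle\Psi(z),\Psi(z')\rangle=i\,\mathbb E\int_0^1\frac{\zeta\,d\tau}{\Delta+\tau\zeta}=i\,\mathbb E\big[\log(\Delta+\zeta)-\log\Delta\big].
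$$

Let $w=M(z,T^{-1}\omega)$ and $w'=M(z',T^{-1}\omega)$. By (2.1),

$$
\Delta(\omega)+\zeta=\frac{p_{-1}^2\,(w-\overline{w'})}{w\,\overline{w'}}.
$$

It follows that

$$
\log(\Delta(\omega)+\zeta)=\log\Delta(T^{-1}\omega)+\log\frac{p_{-1}}w+\overline{\log\frac{p_{-1}}{w'}}.
$$

No multiple of $2\pi i$ appears, since both sides are continuous in $(w,w')\in\mathbb C_+^2$ and agree at $w=w'=i$. Set $\Lambda(z)=\mathbb E\log(p_0/M(z))$. Invariance of $\mathbb P$ now yields

$$
\zeta\langle\Psi(z),\Psi(z')\rangle=i\big(\Lambda(z)+\overline{\Lambda(z')}\big).\tag{4.3}
$$

On $\mathbb C_+$, the function $\Lambda$ is holomorphic with real part $\gamma$, by (2.2). Hence, for a real constant $c$,

$$
\Lambda(z)=\frac1{\pi i}\int_{\mathbb R}\Big(\frac1{t-z}-\frac t{1+t^2}\Big)\gamma(t)\,dt+ic .
$$

Taking $z'=\bar z$ in (4.3) shows that $\Lambda(\bar z)=-\overline{\Lambda(z)}$. The same formula, with the same $c$, therefore holds in the lower half-plane. Substitution into (4.3) proves (4.2) when $\zeta\ne0$, and continuity covers $\zeta=0$.

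Finally, the functions $(t-z)^{-1}$ span a dense subspace of $L^2(\gamma\,dt)$, because a measure whose Cauchy transform vanishes off $\mathbb R$ is zero. ∎

### 4.2. Boundary values

The errors will be expressed through

$$
D_k(\epsilon)^2=\frac1\pi\int_{\mathbb R}\frac{\gamma(t)}{(t-x)^2}\min\Big\{1,\frac\epsilon{|t-x|}\Big\}^{2k}dt,\qquad k\ge0 .
$$

Note that $D_0$ does not depend on $\epsilon$. Let $Z$ be the set of $x\in\mathbb R$ at which $D_0<\infty$ and both limits $M(x\pm i0,\omega)$ are finite for almost every $\omega$.

*The set $Z$ contains almost every zero of $\gamma$.* Indeed, the Poisson representation gives $\gamma(x+iy)/y\uparrow D_0^2$ as $y\downarrow0$. If $\gamma(x)=0$, the Thouless formula shows that this limit is $\pi\rho_\nu(x)$ whenever the latter exists, and $\rho_\nu$ is finite almost everywhere. The condition on $M$ holds for almost every $x$, by Fatou's and Fubini's theorems.

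Let $x\in Z$. As $y\downarrow0$, the functions $(t-x\mp iy)^{-1}$ converge to $(t-x)^{-1}$ in $L^2(\gamma\,dt)$. So $\Psi(x\pm iy)$ converges in $\mathcal X$ to

$$
\Psi(x):=U\big((t-x)^{-1}\big).
$$

Comparison with the pointwise limits shows that $M(x+i0)=M(x-i0)=:M(x)$ almost surely, and that $\Psi(x)=(u-M(x)-\tau x)^{-1}$. Square integrability in $u$ forces $M(x)\in\mathbb C_+$. This recovers Kotani's theorem.

To relate $D_k$ to (1.1), put $\Gamma(r)=r^{-2}\int_{x-r}^{x+r}\gamma(t)\,dt$. A dyadic decomposition gives

$$
\frac{\Gamma(\epsilon)}\pi\le D_k(\epsilon)^2\le C\sum_{j\in\mathbb Z}\min\{1,2^{-2jk}\}\,\Gamma(2^j\epsilon).\tag{4.4}
$$

Thus $D_k=\mathcal O(\epsilon^\sigma)$ for $0\le\sigma<\min\{k,s(x)\}$. Conversely, $D_k=\mathcal O(\epsilon^\sigma)$ implies $\sigma\le s(x)$.

### 4.3. An exact formula for the mean-square error

**Theorem 4.2.** *Let $x\in Z$. For every $m\ge1$, all distinct poles $a_1,\dots,a_m\in\mathbb C_+$, and every $\epsilon>0$,*

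$$
\mathbb E\int_1^\infty\!\!\int_{\mathbb R}\big|[K_\epsilon*\mu^{\beta,\lambda}](x)-\rho^{\beta,\lambda}(x)\big|^2\,d\beta\,\frac{d\lambda}\lambda
=\frac1{2\pi^2}\int_{\mathbb R}\frac{\gamma(t)}{(t-x)^2}\prod_{j=1}^m\frac{\epsilon^2|a_j|^2}{|t-x+\epsilon a_j|^2}\,dt .\tag{4.5}
$$

*The square root of this quantity has order exactly $\min\{m,s(x)\}$.*

*Proof.* Substitute $\tau=\lambda^{-2}$ and $u=\tau\beta$, so that $d\beta\,d\lambda/\lambda=du\,d\tau/(2\tau^2)$. The right-hand side of (2.3) becomes $\tau\Psi(z)$. The error is therefore $-\tau\operatorname{Im}F/\pi$, where, by (2.4),

$$
F=\Psi(x)-\mathcal I_\epsilon\Psi=U\big(E_\epsilon(\cdot-x)\big).
$$

As a function of $u$, $F$ is rational, vanishes at infinity, and has all its poles in $\mathbb C_+$. Hence $\int F^2du=0$, and so $\int(\operatorname{Im}F)^2du=\frac12\int|F|^2du$. The left-hand side of (4.5) thus equals $\|F\|_{\mathcal X}^2/(2\pi)$, and Theorem 4.1 gives the formula.

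With constants depending only on the poles,

$$
|t-z_j|\asymp\max\{|t-x|,\epsilon\}.\tag{4.6}
$$

So (4.5) is comparable to $D_m(\epsilon)^2$, and (4.4) gives the order. ∎

The choice of poles therefore affects only the constant. When $s(x)>m$, dominated convergence shows that (4.5) is asymptotic to

$$
\frac{\epsilon^{2m}}{2\pi^2}\prod_{j=1}^m|a_j|^2\int_{\mathbb R}\frac{\gamma(t)\,dt}{(t-x)^{2m+2}} .
$$

Gaps may accumulate at $x$ without affecting the rate, provided that $\gamma$ has little mass in them.

## 5. Convergence on the whole line

### 5.1. The mean error

Let $G(z)=\langle(\mathcal L_\omega-z)^{-1}e_0,e_0\rangle$. By (2.2) and (4.1), for every $\tau$,

$$
G(z)=i\int_{\mathbb R}\Psi(z)\,\overline{\Psi(\bar z)}\,\frac{du}{2\pi}.\tag{5.1}
$$

This also holds at $z=x\in Z$, with $G(x)=G(x+i0)$. Since $G$ is bilinear in $\Psi$, mean-square bounds for $\Psi$ give mean bounds for $G$.

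**Theorem 5.1.** *For $x\in Z$ and $\epsilon>0$,*

$$
\mathbb E\big|[K_\epsilon*\mu_{e_0}](x)-\rho_{e_0}(x)\big|\le C\,D_0\,D_m(\epsilon),
$$

*where $C$ depends only on the poles. In particular, the mean error has order at least $\min\{m,s(x)\}$.*

*Proof.* See Appendix A.1. ∎

### 5.2. The density of states

Averaging over $\omega$ before taking the absolute value doubles the order, up to the limit $m$ set by the kernel.

**Theorem 5.2.** *For $x\in Z$, we have $|[K_\epsilon*\nu](x)-\rho_\nu(x)|\le C\,D_{m/2}(\epsilon)^2$, where $C$ depends only on the poles. For almost every $x\in Z$, this error has order exactly $\min\{m,2s(x)\}$.*

*Proof.* See Appendix A.2. ∎

Taking expectations in (5.1) at $z=x$ gives $\mathbb E\rho_{e_0}(x)=\rho_\nu(x)=D_0^2/\pi$. So the mean error in Theorem 5.1 is at least the error in Theorem 5.2. For almost every $x\in Z$, its order lies between $\min\{m,s(x)\}$ and $\min\{m,2s(x)\}$. In particular, given one kernel of each order, the mean errors all have full order at almost exactly those $x\in Z$ where $s(x)=\infty$.

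### 5.3. Almost sure convergence

**Theorem 5.3.** *Fix $x\in\mathbb R$. For almost every $\omega$, the following hold for every finitely supported $f$ and every kernel from section 2.2.*

*(i) If $x\in Z$ and $0<\sigma<s(x)$, then $[K_\epsilon*\mu_f](x)-\rho_f(x)=\mathcal O(\epsilon^{\min\{m,\sigma\}})$.*

*(ii) If $\gamma(x)>0$, then $\rho_f(x)=0$ and $[K_\epsilon*\mu_f](x)=\mathcal O(\epsilon^m)$.*

*Proof.* See Appendix A.3. ∎

Part (ii) is a standard consequence of the decay of the Green's function, in the spirit of [19]. We include it so that the two parts together cover almost every energy.

## 6. Examples

### 6.1. Example 1: Analytic quasi-periodic potentials

Let $\mathbb T=\mathbb R/\mathbb Z$, and consider

$$
[\mathcal L_\omega\psi]_n=\psi_{n+1}+\psi_{n-1}+v(\omega+n\xi)\psi_n,\qquad\omega\in\mathbb T.
$$

**Theorem 6.1.** *Let $v:\mathbb T\to\mathbb R$ be real analytic and let $\xi$ be irrational. For almost every $x\in Z$, we have $\gamma(t)=\mathcal O(|t-x|^k)$ for every $k$, so that $s(x)=\infty$. Consequently, for almost every $(x,\omega)\in\mathbb R\times\mathbb T$,*

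$$
[K_\epsilon*\mu_f](x)-\rho_f(x)=\mathcal O(\epsilon^m)
$$

*for every finitely supported $f$, every $m$, and every choice of poles.*

*Proof.* The first statement is proved in Appendix B. The second then follows from Theorem 5.3. ∎

Take, for instance, $v(\omega)=2g\cos2\pi\omega$ with $0<g<1$. The spectrum is a Cantor set of positive measure for every irrational $\xi$ [2]. The hypothesis of [6, Thm. 5.2] fails throughout the support of $\mu_f$. Its conclusion nevertheless holds for almost every energy and phase, without the logarithm.

### 6.2. Example 2: A prescribed order of convergence

Almost periodicity alone does not guarantee high order.

**Proposition 6.2.** *For each $\sigma\in(0,\infty)$, there is an almost periodic family of Jacobi operators with $s(x)=\sigma$ on a subset of $Z$ of positive measure.*

*Proof.* Start from $[-1,1]$. At step $j\ge1$, remove from each of the $2^{j-1}$ remaining intervals the concentric open interval of length $\ell_j=(2^\sigma-1)2^{-j(1+\sigma)}$. This leaves a Cantor set $\mathcal F$ of measure $3/2$.

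In each interval removed at step $j$, call the concentric open subinterval of length $\ell_j/(2j^2)$ a *gap of generation $j$*. Let $\Sigma$ be $[-2,2]$ with the gaps deleted. Each gap is flanked on both sides by intervals of $\Sigma$ of at least half its length. So $\Sigma$ is homogeneous: $|\Sigma\cap(x-r,x+r)|\ge cr$ for $x\in\Sigma$ and $r\le1$.

By Sodin and Yuditskii [20], a compact homogeneous set is the spectrum of an ergodic family of almost periodic reflectionless Jacobi matrices, with $\inf p>0$. Its Lyapunov exponent is the Green's function of $\mathbb C\setminus\Sigma$ with pole at infinity. Thus $\gamma=0$ on $\Sigma$, and in the gaps

$$
|\gamma'(t)|=\frac1{\sqrt{4-t^2}}\prod_{J=(l_J,r_J)}\frac{|t-c_J|}{\sqrt{|t-l_J||t-r_J|}},
$$

where $c_J$ is the critical point in the gap $J$.

Let $t$ lie in a gap. The logarithm of the factor belonging to any other gap $J$ has modulus at most $|J|/\operatorname{dist}(t,J)$. In generation $j$, the two nearest such gaps contribute $\mathcal O(j^{-2})$, and the rest contribute $\mathcal O(j2^{-j\sigma})$. The product of all the other factors is therefore bounded above and below, uniformly. Integrating the remaining factor gives $\max_J\gamma\asymp|J|$. Since $\gamma$ is concave on $J$, we obtain $\int_J\gamma\asymp|J|^2$.

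If $x\in\mathcal F$, then $(x-r,x+r)$ contains a gap of a generation $j$ with $2^{-j}\asymp r$. Hence $s(x)\le\sigma$.

By the Borel–Cantelli lemma, almost every $x\in\mathcal F$ is at distance at least $j^{-2}2^{-j}$ from the gaps of generation $j$, for all large $j$. For such $x$ and small $r$,

$$
\int_{x-r}^{x+r}\gamma\le C\sum_{j:\ j^{-2}2^{-j}\le r}(1+2^jr)\,\frac{\ell_j^2}{j^4}\le Cr\big(r\log^2(1/r)\big)^{1+2\sigma}.
$$

Hence $s(x)\ge\sigma$. ∎

At these energies, raising $m$ beyond $\sigma$ does not improve the order in (4.5). At almost all of them, the order for the density of states keeps improving until $m$ reaches $2\sigma$.

## 7. Conclusions and open questions

For ergodic Jacobi operators, high-order rational kernels do not need an interval of smoothness. The relevant quantity is the mass of the Lyapunov exponent near the evaluation point. It determines the averaged half-line error exactly, and it determines the order for the density of states at almost every point of $Z$.

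On the whole line we have only bracketed the order of the mean error, and we have only a lower bound for the almost sure order. We do not know whether $\gamma$ determines either of them. Our arguments are also one-dimensional. An analogue of Theorem 4.1 on strips would be a first step towards lattice models in higher dimensions.

## Appendix A. Convergence rates and error bounds

### A.1. The mean error

*Proof of Theorem 5.1.* Put $z_0=x$, and use square brackets for divided differences. The interpolation error is

$$
G(x)-\mathcal I_\epsilon G=G[z_0,\dots,z_m]\prod_{j=1}^m(x-z_j).
$$

The Leibniz rule applied to (5.1), followed by the Cauchy–Schwarz inequality, gives

$$
\mathbb E|G(x)-\mathcal I_\epsilon G|\le C\epsilon^m\sum_{l=0}^m\|\Psi[z_0,\dots,z_l]\|_{\mathcal X}\,\|\Psi[\bar z_l,\dots,\bar z_m]\|_{\mathcal X}.
$$

By Theorem 4.1, $\Psi[z_0,\dots,z_l]$ is the image under $U$ of $\prod_{j=0}^l(t-z_j)^{-1}$, and similarly for the second factor. So (4.6) yields

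$$
\epsilon^l\|\Psi[z_0,\dots,z_l]\|\le CD_l,\qquad \epsilon^{m-l}\|\Psi[\bar z_l,\dots,\bar z_m]\|\le CD_{m-l}.
$$

Hölder's inequality gives $D_l\le D_0^{1-l/m}D_m^{l/m}$. Hence $D_lD_{m-l}\le D_0D_m$, and the bound follows. ∎

### A.2. The density of states

*Proof of Theorem 5.2.* By (5.1) and (4.2), we have $\mathbb EG(z)=\frac i\pi\int\gamma(t)(t-z)^{-2}dt$. Therefore, for $x\in Z$,

$$
\rho_\nu(x)-[K_\epsilon*\nu](x)=\frac1{\pi^2}\int_{\mathbb R}\gamma(t)\kappa_\epsilon(t-x)\,dt,\tag{A.1}
$$

where

$$
\kappa_\epsilon(y)=\frac1{y^2}-\operatorname{Re}\sum_{j=1}^m\frac{\bar\alpha_j}{(y+\epsilon\bar a_j)^2}=-\operatorname{Re}E_\epsilon'(y).
$$

The product in (2.4) gives $|\kappa_\epsilon(y)|\le Cy^{-2}\min\{1,\epsilon/|y|\}^m$. This proves the stated bound. By (4.4), the order is at least $\min\{m,2s(x)\}$.

For the converse, note that also $\kappa_\epsilon(y)\ge y^{-2}-C\epsilon^{-2}$. Combining the two estimates,

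$$
\kappa_\epsilon(y)\ge\frac{\mathbf 1_{\{|y|\le\epsilon\}}}{y^2}-\frac{C\epsilon^m}{(\epsilon+|y|)^{m+2}}.\tag{A.2}
$$

Fix a rational $\sigma\in(0,m)$ and an integer $k\ge1$. Let $Y$ be the set of points of $Z$ at which the error is at most $k\epsilon^\sigma$ for all $\epsilon\le1/k$. There are countably many such sets, so it suffices to show that $2s(x)\ge\sigma$ at each density point $x$ of $Y$.

Choose $\delta=\delta(\epsilon)>0$, tending to zero with $\epsilon$, such that

$$
|[x-2\epsilon,x+2\epsilon]\setminus Y|\le\delta\epsilon.
$$

We integrate (A.1) over the evaluation points $x'\in Y\cap[x-2\epsilon,x+2\epsilon]$. If $|t-x|\le\epsilon$ and $\delta<1$, then the points of $Y$ within $\delta\epsilon$ of $t$ have measure at least $\delta\epsilon$. For such $t$, the first term of (A.2) integrates to at least $1/(\delta\epsilon)$. Since $\gamma\ge0$, we obtain

$$
\frac1{\delta\epsilon}\int_{x-\epsilon}^{x+\epsilon}\gamma\le C\epsilon^{1+\sigma}+C\epsilon\int_{\mathbb R}\frac{\epsilon^m\gamma(t)\,dt}{(\epsilon+|t-x|)^{m+2}}.
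$$

In terms of $\Gamma$, this gives

$$
\Gamma(\epsilon)\le C\delta\Big(\epsilon^\sigma+\sum_{j\ge0}2^{-jm}\Gamma(2^j\epsilon)\Big).
$$

Let $\Gamma^*(\epsilon)=\sup_{r\ge\epsilon}r^{-\sigma}\Gamma(r)$, which is finite. Since $\sigma<m$ and $\delta\to0$, there is an $\epsilon_0$ such that

$$
\epsilon^{-\sigma}\Gamma(\epsilon)\le\tfrac12(1+\Gamma^*(\epsilon)),\qquad\epsilon\le\epsilon_0.
$$

As $\Gamma^*$ is non-increasing, it follows that $\Gamma^*(\epsilon)\le\max\{1,\Gamma^*(\epsilon_0)\}$. Thus $\Gamma(r)=\mathcal O(r^\sigma)$, and $2s(x)\ge\sigma$. ∎

### A.3. Almost sure bounds

*Proof of Theorem 5.3.* **Part (i).** Translate so that $x=0$. It suffices to treat countably many values of $\sigma$. Choose a non-integer $\sigma'\in(\sigma,s(0))$ and put $k=\lfloor\sigma'\rfloor$. Then $\int\gamma(t)|t|^{-2-2\sigma'}dt<\infty$, so we may define

$$
R(z)=\Psi(z)-\sum_{l=0}^kz^l\,U(t^{-l-1})=U\Big(\frac{z^{k+1}}{t^{k+1}(t-z)}\Big).
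$$

Let $\mathcal C$ be a double cone $\{0<|z|\le1,\ |\operatorname{Im}z|\ge c|z|\}$. For $z\in\mathcal C$, we have

$$
|t-z|\ge c'|t|^{\sigma'-k}|z|^{k+1-\sigma'},
$$

and hence $\|R(z)\|_{\mathcal X}\le C|z|^{\sigma'}$. In particular, $\|R(z)\|_{\mathcal X}^2|z|^{-2\sigma-2}$ has finite area integral over $\mathcal C$.

Take the inner product of $R(z)$ with $(u-i)^{-1}$ in the variable $u$. By (4.1), the result is

$$
h(z)=\frac i{M(z)+\tau z+i}-Q(z),
$$

where $Q$ is a polynomial depending on $(\omega,\tau)$, and $Q(0)=i/(M(0)+i)\ne0$. By Fubini's theorem, $|h(z)|^2|z|^{-2\sigma-2}$ is integrable over $\mathcal C$ for almost every $(\omega,\tau)$. Since $h$ is holomorphic, the sub-mean value inequality gives $h(z)=\mathcal O(|z|^\sigma)$ in every smaller cone.

Let $c\downarrow0$ along a sequence. For almost every $\omega$, we conclude that there is a polynomial $P$ with $P(0)\in\mathbb C_+$ and

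$$
M(z)=P(z)+\mathcal O(|z|^\sigma)
$$

in every double cone.

The denominator in (2.2) tends to $-2i\operatorname{Im}P(0)\ne0$. So, for finitely supported $f$, the function $\langle(\mathcal L_\omega-z)^{-1}f,f\rangle$ also equals a polynomial plus $\mathcal O(|z|^\sigma)$ in cones of $\mathbb C_+$. The functional $\mathcal I_\epsilon$ is exact on degrees below $m$. It maps higher powers to $\mathcal O(\epsilon^m)$ and the remainder to $\mathcal O(\epsilon^\sigma)$.

**Part (ii).** By Oseledets' theorem, there are almost surely independent solutions $\psi^\pm$ of $\mathcal L_\omega\psi=x\psi$ such that

$$
|\psi_n^\pm|\le C_\eta e^{\mp\gamma(x)n+\eta|n|}\qquad(n\in\mathbb Z)
$$

for every $\eta>0$. They define a Green's kernel bounded by $C_\eta e^{-\gamma(x)|n-n'|+\eta(|n|+|n'|)}$. This kernel is a right inverse of $\mathcal L_\omega-x$, and it preserves the space of exponentially decaying sequences.

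Therefore, for every $k$, we can write $f=(\mathcal L_\omega-x)^kf_k$ with $f_k\in\ell^2(\mathbb Z)$. Hence $\int|t-x|^{-2k}d\mu_f(t)<\infty$ for every $k$. The bound $|K_\epsilon(y)|\le C\epsilon^m|y|^{-m-1}$ gives the rate, and the case of the Poisson kernel gives $\rho_f(x)=0$. ∎

## Appendix B. Flatness of the Lyapunov exponent

The proof of Theorem 6.1 constructs an almost invariant section of the cocycle, one power of $t-x$ at a time. Each step requires an approximate solution of a twisted cohomological equation.

Write $\|\cdot\|_{\mathbb T}$ for the distance to $\mathbb Z$. By the Borel–Cantelli lemma, for almost every $\theta\in\mathbb R$ there is a $c>0$ such that

$$
\|j\theta-k\xi\|_{\mathbb T}\ge c(|j|+|k|)^{-3},\qquad j,k\in\mathbb Z,\ j\ne0.\tag{B.1}
$$

This property is preserved by changing the sign of $\theta$ and by adding elements of $\mathbb Z+\xi\mathbb Z$.

Call a sequence $(P_n)$ in $\mathcal C^\infty(\mathbb T)$ *tame with exponent $b$* if $\|P_n\|_{\mathcal C^r}=\mathcal O(n^{b(r+1)})$ for every $r\ge0$. We write $\mathcal O(n^{-\infty})$ for a quantity that is $\mathcal O(n^{-L})$ for every $L$.

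**Lemma B.1.** *Let $\xi$ be irrational, and let $\phi\in\mathcal C^\infty(\mathbb T,\mathbb R)$ have a mean $\theta$ satisfying (B.1). Put $Sy=y(\cdot+\xi)$ and $V=e^{2\pi i\phi}S$. If $(P_n)$ is tame with exponent $b\ge4$, then for every $L$ there is a sequence $(y_n)$, tame with exponent $6(b+4)$, such that*

$$
\|(1-V)y_n-P_n\|_\infty=\mathcal O(n^{-L}).
$$

*Proof.* Put $d=b+4$, take $n$ large, and drop the subscript $n$.

**Case (i): $\|k\xi\|_{\mathbb T}\ge n^{-d}$ for $1\le k\le n$.** The real function

$$
h(\omega)=\sum_{0<|k|\le n}\frac{\hat\phi_k\,e^{2\pi ik\omega}}{e^{2\pi ik\xi}-1}
$$

satisfies $\|h\|_{\mathcal C^r}=\mathcal O(n^d)$, and $\phi=\theta+Sh-h+\mathcal O(n^{-\infty})$ uniformly. Solve

$$
(1-e^{2\pi i\theta}S)\tilde y=e^{2\pi ih}P
$$

by Fourier series. By (B.1) with $j=1$, we have $\|\tilde y\|_{\mathcal C^r}\le C_r\|e^{2\pi ih}P\|_{\mathcal C^{r+5}}$. Then $y=e^{-2\pi ih}\tilde y$ is tame with exponent $6d$, and its residual is $\mathcal O(n^{-\infty})$.

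**Case (ii): $\|q\xi\|_{\mathbb T}<n^{-d}$ for some $1\le q\le n$.** Take the least such $q$. Then $|\xi-l/q|<n^{-d}/q$ for some $l$ coprime to $q$. Since $\xi$ is irrational, $q\to\infty$ with $n$.

We have $V^q=\chi S^q$, where $\chi=e^{2\pi i\phi_q}$ and $\phi_q=\sum_{j=0}^{q-1}\phi(\cdot+j\xi)$. Replacing $\xi$ by $l/q$ in this sum shows that, uniformly,

$$
\phi_q=q\theta+\mathcal O(q^{-\infty})+\mathcal O(n^{1-d}).
$$

By (B.1), $\|q\theta\|_{\mathbb T}\ge cq^{-3}$, so $|1-\chi|\ge c'n^{-3}$. Also $\|\chi\|_{\mathcal C^r}=\mathcal O(n^r)$, and hence

$$
\|(1-\chi)^{-1}\|_{\mathcal C^r}=\mathcal O(n^{3+4r}).
$$

Now factor

$$
1-V^q=(1-\chi)(1-\mathcal N),\qquad \mathcal N=\frac\chi{1-\chi}(S^q-1).
$$

Suppose that $\|w\|_{\mathcal C^r}=\mathcal O(n^{B+br})$ for all $r$. Since $\|(S^q-1)w\|_{\mathcal C^r}\le n^{-d}\|w\|_{\mathcal C^{r+1}}$, we get $\|\mathcal Nw\|_{\mathcal C^r}=\mathcal O(n^{B-1+br})$ for all $r$.

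Fix an integer $J\ge L+b+3$, and set

$$
w=\sum_{j=0}^{J-1}\mathcal N^j\Big(\frac P{1-\chi}\Big),\qquad y=\sum_{j=0}^{q-1}V^jw.
$$

Then $\|y\|_{\mathcal C^r}=\mathcal O(n^{d+br})$. Moreover, $(1-V)y=(1-V^q)w=P+\mathcal O(n^{b+3-J})$ uniformly. ∎

*Proof of the first statement of Theorem 6.1.* Let

$$
A_t(\omega)=\begin{pmatrix}t-v(\omega)&-1\\1&0\end{pmatrix}.
$$

By [1, Thm. 1.2], for almost every $x$ with $\gamma(x)=0$ there is an analytic $B:\mathbb T\to\mathrm{SL}(2,\mathbb R)$ such that

$$
B(\omega+\xi)A_x(\omega)B(\omega)^{-1}\in\mathrm{SO}(2)\qquad\text{for all }\omega.
$$

This family of rotations is homotopic to a constant, because $A_x$ is. It therefore acts on the unit disk by $y\mapsto e^{-2\pi i\phi(\omega)}y$, with $\phi:\mathbb T\to\mathbb R$ analytic.

The relation between the rotation number and the density of states [12] shows that the mean $\theta$ of $\phi$ equals $\pm\nu((-\infty,x])$ modulo $\mathbb Z+\xi\mathbb Z$. The function $x\mapsto\nu((-\infty,x])$ has derivative $D_0^2/\pi>0$ at almost every $x\in Z$. So the preimage of a null set meets $Z$ in a null set. Hence (B.1) holds for almost every $x\in Z$, and we fix such an $x$.

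At energy $t=x+\delta$, the cocycle conjugated by the same $B$ acts on the disk by

$$
y\mapsto e^{-2\pi i\phi(\omega)}\big(y+\delta F(\omega,\delta,y)\big).
$$

Here $F$ is smooth in $\omega$, and it is bounded and holomorphic for small complex $\delta$ and $|y|\le1$. A section $y(\omega)$ is invariant precisely when

$$
(V-1)y=\delta F(\cdot,\delta,y).\tag{B.2}
$$

Fix $k$, and try $y=\sum_{j=1}^k\delta^jy_j$. The coefficient of $\delta^j$ in (B.2) reads $(V-1)y_j=P_j$, where $P_j$ is a polynomial in $y_1,\dots,y_{j-1}$ with smooth coefficients.

Apply Lemma B.1 successively for $j=1,\dots,k$. This produces tame sequences $y_{j,n}$ with residuals $\mathcal O(n^{-L})$. Their exponents are bounded by a number $b_*$ that depends on $k$ but not on $L$. We may therefore choose

$$
n=\lceil|\delta|^{-1/(4b_*)}\rceil,\qquad L=4b_*k.
$$

For small real $\delta$, the residuals are then $\mathcal O(|\delta|^k)$, and $\|y_{j,n}\|_\infty\le|\delta|^{-1/2}$.

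With these coefficients frozen, $|\sum_j\zeta^jy_{j,n}|\le1$ for $|\zeta|\le|\delta|^{1/2}/2$. Cauchy's estimates on this disk bound the terms of degree greater than $k$ in (B.2) by $\mathcal O(|\delta|^{(k+1)/2})$. So $y$ satisfies (B.2) with uniform error $\mathcal O(|\delta|^{k/2})$, and $\|y\|_\infty\le1/2$ for small $\delta$.

For real $t$, the cocycle acts by hyperbolic isometries, and it maps $y(\omega)$ to within distance $C|\delta|^{k/2}$ of $y(\omega+\xi)$. Its $N$th iterate therefore moves the origin by at most $C+CN|\delta|^{k/2}$. This displacement equals twice the logarithm of the norm of the iterate. Dividing by $N$ and letting $N\to\infty$ gives

$$
\gamma(t)=\mathcal O(|t-x|^{k/2}).
$$

Since $k$ is arbitrary, the proof is complete. ∎
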